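\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tR}{\hat t_{\mathrm R}}
\newcommand{\tI}{\hat t_{\mathrm{IR}}}

\begin{document}

\begin{center}
{\Large\bf A Stein Phenomenon for the Regression Estimator\\[3pt] in Survey Sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Summary.}
The regression estimator is the standard way of using auxiliary variables to estimate a finite population total. We ask whether some other estimator has no larger design mean squared error (MSE) for every population, and smaller MSE for some. The answer depends on the number $p$ of regressors, counting the intercept. For $p\le2$, a regression estimator in prediction form is admissible. For $p\ge3$ irreducible regressors and large samples, the generalized regression estimator is inadmissible under simple random, Poisson, rejective and Sampford sampling. A nonlinear correction strictly reduces its MSE for every population that is not exactly linear in the regressors, and leaves the MSE unchanged otherwise. Nothing is assumed about the study variable. For calibration on categorical margins under simple random sampling we bound the reduction from below. It is of the same order as the MSE itself when the cell means contain an interaction.

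\bigskip
\noindent KEY WORDS: Admissibility; Calibration; Design-based inference; Regression estimator; Shrinkage; Unequal probability sampling.

\section{Introduction}

Zong, Zhu and Zou (2018) apply shrinkage to the Horvitz--Thompson (HT) estimator by raising the smallest inclusion probabilities to a threshold. Under Poisson sampling their estimator is at least as accurate as the HT estimator for every population. For other designs, and for the ratio estimator, their comparison carries an asymptotic remainder. They propose regression estimation as the next case to study. In this paper we ask whether the regression estimator can be improved in the strong sense of their Poisson result, that is, for every population and with no remainder.

The classical theory suggests that it cannot. The HT estimator is admissible among unbiased estimators (Godambe and Joshi, 1965). The sample mean, the ratio estimator and, for fixed-size designs, the HT estimator are admissible among all estimators (Joshi, 1965, 1966). Sample means remain jointly admissible for any number of variables or populations (Joshi, 1977, 1979), in contrast with normal means (Stein, 1956; James and Stein, 1961). Stepwise Bayes arguments give many further admissibility results (Meeden, 1992; Ghosh and Meeden, 1997). Uniform improvements of the HT estimator, such as that of Karwa and Airoldi (2023), exploit a random sample size. Recent finite-sample work treats minimaxity among unbiased estimators (Aronow and Lopatto, 2026) and the cost of estimating a regression coefficient (Mani et al., 2025).

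We show that design-based theory does have a Stein phenomenon. It occurs for a single total, under simple random sampling of fixed size, and it begins at three regressors. The closest earlier result, and the origin of our approach, is the ancillarity paradox of Brown (1990). He showed that the least squares intercept in a Gaussian linear model can be inadmissible when the covariates are random with known distribution. That comparison averages over Gaussian errors around a correctly specified mean. A design-based comparison must hold for each fixed vector of responses, however nonlinear, heteroscedastic or skewed. We obtain it from a deterministic leave-one-out inequality, which takes the place of Gaussian integration by parts. We know of no earlier result of this kind for the regression estimator.

Section 2 sets up the problem and treats $p\le2$. Section 3 constructs the improvement for $p\ge3$ and bounds its size. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

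\section{Regression estimator and when it cannot be improved}

Let $U=\{1,\dots,N\}$. Unit $k$ has an unknown value $y_k$ and a known vector $x_k\in\R^p$, the $k$th row of a matrix $X$. Put $t_y=\sum_Uy_k$ and $t_x=\sum_Ux_k$. A sample $s$ is drawn with probability $P(s)$, and the inclusion probabilities are $\pi_k>0$. Given weights $a_k>0$, the generalized regression estimator (Cassel, S\"arndal and Wretman, 1976; Deville and S\"arndal, 1992) is
\begin{equation}\label{greg}
\tR=\sum_s\frac{y_k}{\pi_k}+\Big(t_x-\sum_s\frac{x_k}{\pi_k}\Big)\T\hat\beta_s,\qquad
\hat\beta_s=\Big(\sum_sa_kx_kx_k\T\Big)^{-1}\sum_sa_kx_ky_k .
\end{equation}
A set of units is \emph{regular} if its vectors $x_k$ span $\R^p$. On other samples we use the Moore--Penrose inverse. Our corrections will vanish on those samples.

An estimator $\hat t$ is a Borel function of $y_s$ for each $s$, and $\MSE(\hat t)=\sum_sP(s)(\hat t-t_y)^2$. It is \emph{admissible} if no estimator has MSE at most as large for all $y\in\R^N$ and smaller for some $y$.

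We say that $\tR$ is in \emph{prediction form} if $(\pi_k^{-1}-1)/a_k$ is a linear function of $x_k$. On regular samples the normal equations then give
\[
\tR=\sum_sy_k+\sum_{U\setminus s}x_k\T\hat\beta_s .
\]
This covers the ratio estimator and the least squares estimator with an intercept under simple random sampling, as well as the cosmetic estimators of Brewer (1999) under unequal probabilities.

\begin{theorem}\label{thm:adm}
Suppose that $\tR$ is in prediction form and that every sample with $P(s)>0$ is regular. If $p\le2$, then $\tR$ is admissible.
\end{theorem}
\noindent{\bf Proof.} See Appendix A.1.

\medskip
Under the same two assumptions, no \emph{linear} estimator improves on $\tR$, whatever $p$ is. An improvement must have zero error on the column space $\col(X)$. A linear improvement is therefore unbiased under the linear model with variances $1/a_k$, and in that model $\tR$ is the unique best linear unbiased predictor.

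\section{Improved regression estimator}

Dimension alone is not enough for our construction. The regression must not split into separate regressions on separate parts of the population.

\begin{definition}
For $p\ge2$, a set of nonzero vectors in $\R^p$ is \emph{irreducible} if it is not contained in $V_1\cup V_2$ for any decomposition $\R^p=V_1\oplus V_2$ into nonzero subspaces.
\end{definition}

{\bf Remark on irreducibility.} An irreducible set spans $\R^p$ and has a finite irreducible subset. To see the latter, choose a basis from the set. Join two basis vectors if some vector of the set has nonzero coordinates on both. Irreducibility says that this graph is connected, and $p-1$ further vectors suffice to connect it.

\medskip
We first define the correction on a replicated block of units. Let $\xi_1,\dots,\xi_H$ be irreducible and let $\Xi$ be the matrix with these rows. After a change of basis, which does not affect residuals, $\Xi\T\Xi=I$. With $\mathbf e_i$ the coordinate vectors, put
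\[
\Pi=\Xi\Xi\T,\qquad Q=I-\Pi,\qquad \Pi^{(i)}=\Pi_{ii}\Pi-\Pi\mathbf e_i\mathbf e_i\T\Pi .
\]
Let $W$ consist of cells $W_1,\dots,W_H$ of $m$ units each, with regressor $\xi_j$ in cell $j$. For $y\in\R^W$ and $k\in W_j$, define
\[
Z_j=\sum_{W_j}y_k,\quad d_k=y_k-\frac{Z_j}{m},\quad S_j=\sum_{W_j}d_k^2,\quad T_j=\sum_{W_j}d_k|d_k|,\quad S=\sum_jS_j,\quad R=QZ .
\]
The ordinary least squares residuals on $W$ are $r_k=d_k+R_j/m$. For a constant $K\ge4$, let
\[
V=S+|R|^2,\qquad M=|Z|^2+K^2S,\qquad \theta=\frac{S+K^{-2}|R|^2}{M}.
\]
Throughout, $|\cdot|$ is the Euclidean norm and $0/0=0$.

\begin{definition}\label{def:G}
For positive $\lambda_2,\lambda_3,\lambda_4$, define $F:\R^W\to\R^H$ by $F=F^{(1)}+\lambda_2F^{(2)}+\lambda_3F^{(3)}+\lambda_4F^{(4)}$, where
\begin{align*}
F^{(1)}&=\sum_i\frac{S_i\,\Pi^{(i)}Z}{|Z|^2+K^2S_i},&
F^{(2)}_j&=\frac1M\sum_iQ_{ji}(S_j-S_i)R_i,\\
F^{(3)}&=-\theta R,&
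F^{(4)}_j&=\frac{\sqrt S}{M}\sum_i\frac{\Pi_{ji}}{\sqrt{\Pi_{ii}}}\,T_i .
\end{align*}
For $k\in W_j$, let $y^{(k)}$ be $y$ with $y_k$ replaced by the mean of the other values in its cell. The \emph{leave-one-out correction} is $G_k(y)=F_j(y^{(k)})$. It does not depend on $y_k$.
\end{definition}

The field $F^{(1)}$ is of James--Stein type, and it produces a gain when the cell variances are nearly equal. The fields $F^{(2)}$, $F^{(3)}$ and $F^{(4)}$ produce gains from unequal variances, lack of fit and outliers, respectively. Together they cover every response vector.

\subsection{Properties of the correction}

\begin{lemma}\label{lem:loo}
Let $p\ge3$. There are positive constants $\lambda_2,\lambda_3,\lambda_4,K,m_0,c,C$, depending only on $\Xi$, such that for all $m\ge m_0$ and all $y\in\R^W$,
\begin{equation}\label{loo}
\sum_{k\in W}G_kr_k\le-c\Psi,\qquad \max_kG_k^2\le C\Psi,\qquad\text{where }\ \Psi=\frac{V^2}{|Z|^2+S}.
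\end{equation}
\end{lemma}
\noindent{\bf Proof.} See Appendix A.2.

\medskip
To use the lemma, write $e_s=\tR-t_y$. For any statistic $g$,
\begin{equation}\label{expand}
\MSE(\tR+\varepsilon g)-\MSE(\tR)=2\varepsilon E(ge_s)+\varepsilon^2E(g^2).
\end{equation}
We shall show that $r_k$ is a linear combination of the errors $e_s$ of samples that contain $W\setminus\{k\}$. On those samples $G_k$ is observed, so a suitable $g$ has $E(ge_s)=\sum_kG_kr_k$. The improved regression estimator has the form $\tI=\tR+\varepsilon g$.

Exact replicates are not needed. We consider a sequence of populations and designs, with $p$ fixed, under the following conditions. Neither involves $y$.

\begin{condition}\label{c1}
The number $n=\sum_U\pi_k$ is an integer, $n\to\infty$ and $N-n\ge3$. Every subset of size $n$ has positive probability. The numbers $|x_k|$, $a_k$ and $N\pi_k/n$ lie in a fixed interval $[1/B,B]$.
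\end{condition}

\begin{condition}\label{c2}
The empirical distribution of $(x_k,a_k,N\pi_k/n)$, $k\in U$, converges weakly, and the support of the limiting distribution of $x_k$ is irreducible.
\end{condition}

The support requirement in Condition \ref{c1} holds for simple random, Poisson, rejective and Sampford sampling without certainty units. The sampling fraction may tend to zero.

\begin{theorem}\label{thm:main}
Let $p\ge3$ and assume Conditions \ref{c1}--\ref{c2}. For all sufficiently large $n$ there is an estimator $\tI$ such that
\[
\MSE(\tI)<\MSE(\tR)\qquad\text{for every }y\in\R^N\setminus\col(X),
\]
and $\tI=\tR$ for $y\in\col(X)$. In particular, $\tR$ is inadmissible.
\end{theorem}
\noindent{\bf Proof.} See Appendix A.3.

\medskip
The required sample size does not depend on $y$, and prediction form is not assumed. If all possible samples are regular, $\tR$ has zero MSE on $\col(X)$. In that case no estimator can give a strict improvement on a larger set.

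\subsection{The size of the improvement}

The proof of Theorem \ref{thm:main} uses a block of bounded size and gives no useful rate. For categorical regressors the block can be a fixed fraction of the sample.

Suppose that $U$ consists of cells $U_1,\dots,U_H$ of sizes $N_j$, with $x_k=\xi_j$ on $U_j$. Let $\mu\in\R^H$ be the vector of cell means of $y$. Let $\sigma^2$ be the sum of the $H$ within-cell variances, taken with divisors $N_j-1$. Let $\rho=|Q\mu|$ be the distance from $\mu$ to the linear model.

\begin{theorem}\label{thm:size}
Let $\xi_1,\dots,\xi_H$ be irreducible in $\R^p$, $p\ge3$, and suppose that $\alpha\T\xi_j=1$ for some $\alpha$ and all $j$. Let $a_k=1$ and $N_j\ge N/B$. There are $c>0$ and $n_0$, depending only on $\Xi$ and $B$, such that under simple random sampling with $n_0\le n\le N/2$ some estimator $\tI$ satisfies
\[
\MSE(\tI)\le\MSE(\tR)-c\,\frac{N^2}{n}\,\frac{(\rho^2+\sigma^2/n)^2}{|\mu|^2+\sigma^2/n}
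\qquad\text{for every }y\in\R^N .
\]
\end{theorem}
\noindent{\bf Proof.} See Appendix A.4.

\medskip
For bounded $y_k$, the MSE of $\tR$ is $O(N^2/n)$. If also $\rho$ stays away from zero, then $\MSE(\tI)/\MSE(\tR)$ stays below a constant smaller than one. If $\rho=0$, the bound has the James--Stein shape. It is of order $N^2\sigma^2/n^2$ near $\mu=0$ and decays like $|\mu|^{-2}$.

\section{Examples}

\noindent{\bf Example 1: Continuous auxiliary variables}

Let $x_k=(1,z_k\T)\T$, where $z_1,z_2,\dots$ are independent draws from a density on $\R^d$ with bounded support. Take $a_k=1$ and simple random sampling with $n\to\infty$ and $N-n\ge3$. The support has positive Lebesgue measure, so Condition \ref{c2} holds almost surely. For $d=1$ the $z_k$ are distinct, so all samples are regular. By Theorems \ref{thm:adm} and \ref{thm:main}, almost surely and for all large $n$, \emph{the regression estimator is admissible if $d=1$ and inadmissible if $d\ge2$}.

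\medskip
\noindent{\bf Example 2: Calibration on two binary margins}

Let $x_k=(1,u_k,v_k)\T$ with $u_k,v_k\in\{0,1\}$. Any three of the four possible vectors are independent, so they are irreducible. Here $\rho=|\mu_{00}-\mu_{01}-\mu_{10}+\mu_{11}|/2$. Theorem \ref{thm:size} gives an estimator that is never worse than linear calibration on the two margins, and is better to first order when there is an interaction.

\section{Concluding Remarks}

The admissibility of the sample mean and the ratio estimator extends to simple linear regression, but fails for irreducible multiple regression in large samples. The improvement needs no model for $y$. It does use the auxiliary values of all units, or the joint cell counts, and not only the totals $t_x$.

We have not optimized the constants. Those in our proofs are poor, and we make no claim about the gain at practical sample sizes. Three questions remain: the smallest sample size at which improvement is possible, a rate for continuous regressors, and the classification of reducible regressors.

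\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.

Brewer, K. R. W. (1999). Cosmetic calibration with unequal probability sampling. \emph{Survey Methodology} 25, 205--212.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.} 18, 471--493.

Cassel, C. M., S\"arndal, C.-E. and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. \emph{Biometrika} 63, 615--620.

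Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.

Ghosh, M. and Meeden, G. (1997). \emph{Bayesian Methods for Finite Population Sampling}. Chapman and Hall.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.} 36, 1707--1722.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.

Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, II and III. \emph{Ann. Math. Statist.} 36, 1723--1742.

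Joshi, V. M. (1966). Admissibility and Bayes estimation in sampling finite populations, IV. \emph{Ann. Math. Statist.} 37, 1658--1670.

Joshi, V. M. (1977). A note on estimators in finite populations. \emph{Ann. Statist.} 5, 1051--1053.

Joshi, V. M. (1979). Joint admissibility of the sample means as estimators of the means of finite populations. \emph{Ann. Statist.} 7, 995--1002.

Karwa, V. and Airoldi, E. M. (2023). On the admissibility of Horvitz--Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234.

Mani, P., Xu, P., Lipton, Z. and Oberst, M. (2025). No free lunch: non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.

Meeden, G. (1992). The admissibility of the linear interpolation estimator of the population total. \emph{Ann. Statist.} 20, 510--522.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.

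Zong, X., Zhu, R. and Zou, G. (2018). Improved Horvitz--Thompson estimator in survey sampling. arXiv:1804.04255.
\par\endgroup

\section*{Appendix}

In A.1 and A.3 we multiply $x_k$ and $y_k$ by $\sqrt{a_k}$ and keep the same symbols. Then $\hat\beta_J$ is the ordinary least squares coefficient on a regular set $J$. This rescaling preserves boundedness and irreducibility. We write
\[
A_J=\sum_Jx_kx_k\T,\qquad u_k^J=y_k-x_k\T\hat\beta_J .
\]
The normal equations show that, for regular $J$,
\begin{equation}\label{normal}
u_k^J=0\ \text{ for all }k\notin J\quad\Longleftrightarrow\quad u_k^U=0\ \text{ for all }k\notin J,
\end{equation}
since either statement gives $\hat\beta_J=\hat\beta_U$.

\subsection*{A.1\quad Proof of Theorem \ref{thm:adm}}

We combine the method of Blyth (1951) and Brown (1971) with the induction on fixed coordinates of Joshi (1965).

Let $\varphi(y)=\exp\{-\frac12\sum_U(u_k^U)^2\}$, so that $\partial\varphi/\partial y_k=-u_k^U\varphi$. In prediction form, $e_s$ is a linear combination of the $u_k^s$ with $k\notin s$. By \eqref{normal} it is also a linear combination of the $u_k^U$ with $k\notin s$. Hence $e_s\varphi=v_s\T\nabla\varphi$ for a fixed vector $v_s$ supported outside $s$.

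Suppose that $\tR+g$ has MSE no larger than that of $\tR$, so that
\begin{equation}\label{dom}
\sum_sP(s)\{g_s^2+2g_se_s\}\le0\qquad\text{for all }y .
\end{equation}
We consider only samples with $P(s)>0$. By \eqref{dom}, each $g_s$ is locally bounded. We show by induction on $|D|$ that for every $D\subset U$ and every fixed $y_D$, all the $g_s$ vanish for almost every $y_{U\setminus D}$. The case $D=U$ proves the theorem.

If $s\not\supset D$, the induction hypothesis for $D\cap s$ shows that $g_s=0$ almost everywhere on this slice. If $s\supset D$, then $v_s$ is tangent to the slice and $g_s$ is constant in the direction $v_s$. Multiply \eqref{dom} by $\chi^2\varphi$, with $\chi\ge0$ Lipschitz and compactly supported, and integrate by parts on the slice. We get
\[
\sum_sP(s)\int g_s^2\chi^2\varphi\le4\sum_sP(s)|v_s|\int|g_s|\,\chi|\nabla\chi|\,\varphi .
\]
By the Cauchy--Schwarz inequality, the left side is at most $C\int|\nabla\chi|^2\varphi$.

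On the slice, $\varphi$ is a Gaussian function that is constant in at most $p\le2$ directions. Its integral over $\{|y|\le b\}$ is therefore $O(b^2)$ as $b\to\infty$. Take $\chi=1$ for $|y|\le b$, $\chi=2-\log|y|/\log b$ for $b\le|y|\le b^2$, and $\chi=0$ otherwise. Summing over dyadic shells gives $\int|\nabla\chi|^2\varphi=O(1/\log b)$. Letting $b\to\infty$ completes the induction. \hfill$\Box$

\subsection*{A.2\quad Proof of Lemma \ref{lem:loo}}

Until the last step, constants depend only on $\Xi$, and not on $K\ge4$ or $m\ge4$. All four fields are continuous. If $S=0$, then $y^{(k)}=y$ and $\sum G_kr_k=-\lambda_3\theta V$, and the conclusions of the last step are immediate. So assume $S>0$, and put
\[
\eta=\max_j\Big|\frac{S_j}{S}-\frac1H\Big|,\qquad
\gamma=\frac{\sum_k|d_k|^3}{S^{3/2}}\le1,\qquad
\mathcal E=\theta V\Big(\frac1K+\frac1{\sqrt m}\Big).
\]
Since $|R|\le|Z|$,
\begin{equation}\label{theta}
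S/M\le\theta\le K^{-2},\qquad 0\le\theta S-S^2/M\le\mathcal E .
\end{equation}

\emph{Step 1: Removing one value.}
Fix $k\in W_j$ and let $\kappa=m/(m-1)$. The path $y(t)=y-(1-t)\kappa d_k\mathbf e_k$, $0\le t\le1$, runs from $y^{(k)}$ to $y$. Along it only cell $j$ changes, and
\[
d_k(t)=td_k,\qquad Z_j(t)=Z_j-(1-t)\kappa d_k,\qquad S_j(t)=S_j-(1-t^2)\kappa d_k^2 .
\]
Thus $t^2S\le S(t)\le S$, $|Z(t)-Z|\le2\sqrt S$, $V(t)\le CV$ and $M(t)\le CM$. Moreover,
\begin{equation}\label{path}
\theta(t)\le C\theta .
\end{equation}
Indeed, if $|Z|\ge K\sqrt S$, then $M(t)\ge M/8$ and the numerator of $\theta$ grows by at most a constant factor. Otherwise $\theta\ge1/(2K^2)\ge\theta(t)/2$.

For each of the four fields, put $\Delta_k=F_j(y)-F_j(y^{(k)})$ and $\ell=\sum_j\sum_{k\in W_j}F_j(y^{(k)})r_k$. We shall verify in each case that
\begin{equation}\label{lip}
|\Delta_k|\le C\theta|d_k|\sqrt{V/S}.
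\end{equation}
The $d_k$ sum to zero in each cell, and $\sum|d_k|\le\sqrt{HmS}$. So \eqref{lip} gives
\begin{equation}\label{ell}
\ell=R\T F(y)-\sum_kd_k\Delta_k-\sum_j\frac{R_j}{m}\sum_{W_j}\Delta_k
=R\T F(y)-\sum_kd_k\Delta_k+O(\mathcal E).
\end{equation}
The term $R\T F$ vanishes for $F^{(1)}$ and $F^{(4)}$, which lie in the range of $\Pi$. It vanishes for $F^{(2)}$ by antisymmetry. Below, $\ell_i$ is $\ell$ for $F^{(i)}$, and $\partial_j=\partial/\partial Z_j$.

\emph{Step 2: The field $F^{(1)}$.}
Row $j$ of $\Pi^{(j)}$ is zero. Hence $F^{(1)}_j$ does not involve $S_j$, and along the path it changes only through $Z_j$. Its derivative in $Z_j$ is at most $CS(t)/M(t)\le C\theta$ in absolute value. Thus $|\Delta_k|\le C\theta|d_k|$, which gives \eqref{lip} and $|\sum d_k\Delta_k|\le C\theta S$.

Suppose that $\eta\le1/(2H)$. Then all denominators in $F_j^{(1)}$ are comparable with $M$ along the path. The second derivative in $Z_j$ is $O(S/M^{3/2})=O(\theta/(K\sqrt S))$, so
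\[
\sum_kd_k\Delta_k=\kappa\sum_jS_j\,\partial_jF_j^{(1)}+O(\mathcal E).
\]
Replacing every $S_i$ by $S/H$ changes the sum on the right by $O(\eta S^2/M)$. We have $\sum_i\Pi^{(i)}=(p-1)\Pi$. With $M'=|Z|^2+K^2S/H\le M$, the sum after replacement is therefore
\[
(p-1)\frac{S^2}{H^2}\Big(\frac p{M'}-\frac{2|\Pi Z|^2}{M'^2}\Big)\ge\frac{(p-1)(p-2)}{H^2}\,\frac{S^2}{M}.
\]
This is where $p\ge3$ is used. By \eqref{theta}, $\sum d_k\Delta_k\ge(c-C\eta)\theta S-C\mathcal E$. After enlarging $C$, the crude bound above shows that this also holds for $\eta>1/(2H)$. Since $C\eta\le c/2+C'\eta^2$,
\begin{equation}\label{l1}
\ell_1\le-c_1\theta S+C_1\eta^2\theta S+C\mathcal E .
\end{equation}

\emph{Step 3: The fields $F^{(2)}$ and $F^{(3)}$.}
Regard these as functions of $Z$ and $S_1,\dots,S_H$. Direct differentiation, using $|R|\le|Z|\le\sqrt M$ and $K^2S\le M$, gives for both fields
\[
|F|\le C\theta\sqrt V,\qquad|\partial_jF|\le C\theta,\qquad|\partial F/\partial S_j|\le C\theta\sqrt V/S .
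\]
Also $|\partial_j^2F^{(2)}|\le C\theta/\sqrt S$. We claim that \eqref{lip} holds for both fields and that, for $F^{(2)}$,
\begin{equation}\label{taylor}
|\Delta_k-\kappa d_k\,\partial_jF_j^{(2)}(y)|\le C\theta d_k^2\sqrt V/S .
\end{equation}
If $\kappa d_k^2\le S/2$, change $Z_j$ first and then $S_j$. The quantities $S$ and $M$ stay comparable with their initial values, and $\theta$ and $V$ grow by at most constant factors. The claims then follow from Taylor's theorem. If $\kappa d_k^2>S/2$, they follow from $|\Delta_k|\le C\theta\sqrt V$, which holds by \eqref{path}.

By the symmetry of $Q$,
\[
\sum_jS_j\,\partial_jF_j^{(2)}=\frac1{2M}\sum_{i,j}Q_{ij}^2(S_i-S_j)^2+O\Big(\frac{S^2|R|}{M^{3/2}}\Big),
\]
and the remainder is $O(\mathcal E)$. The graph with edges $\{Q_{ij}\ne0\}$ is connected. Otherwise, since $Q_{ij}=-\xi_i\T\xi_j$ for $i\ne j$, the $\xi_j$ would split into two orthogonal groups, contrary to irreducibility. The double sum is therefore at least $c\eta^2S^2$. Combining \eqref{theta}, \eqref{ell} and \eqref{taylor},
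\begin{equation}\label{l2}
\ell_2\le-c_2\eta^2\theta S+C_2\gamma\theta\sqrt{VS}+C\mathcal E .
\end{equation}
For $F^{(3)}$, \eqref{lip} and \eqref{ell} give
\begin{equation}\label{l3}
\ell_3\le-\theta|R|^2+C\theta\sqrt{VS}+C\mathcal E\le-\tfrac12\theta V+C_3\theta S+C\mathcal E .
\end{equation}

\emph{Step 4: The field $F^{(4)}$.}
Write $F_j^{(4)}=\sqrt{\Pi_{jj}}\,Dh$, where $h=\sqrt S/M$ and $D=\sum_i\Pi_{ji}T_i/\sqrt{\Pi_{ii}\Pi_{jj}}$. The coefficient of $T_j$ in $D$ is one, and
\[
|D|\le S,\qquad|\partial h/\partial S|\le h/(2S),\qquad|\partial_jh|\le2h/\sqrt M .
\]
Along the path, the other deviations in cell $j$ move at speed $|d_k|/(m-1)$. Hence, for $t>0$,
\[
D'(t)=2td_k|d_k|+O\big(|d_k|\sqrt{S(t)/m}\big),\qquad S'(t)=2t\kappa d_k^2 .
\]
Since $h(t)\sqrt{S(t)}=S(t)/M(t)\le C\theta$, we obtain
\[
d_k\,(Dh)'(t)\ge(2-\kappa)\,t|d_k|^3h(t)-C\theta d_k^2\Big(\frac1K+\frac1{\sqrt m}\Big).
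\]
The same estimates and $t|d_k|\le\sqrt{S(t)}$ give $|(Dh)'(t)|\le C\theta|d_k|$, which proves \eqref{lip}. For $t\ge1/2$ we have $h(t)\ge c\sqrt S/M$. Integrating in $t$ and summing over $k$ yields
\begin{equation}\label{l4}
\ell_4\le-c_4\gamma\theta S+C\mathcal E .
\end{equation}

\emph{Step 5: Choice of constants.}
Take $\lambda_2=C_1/c_2$ and $\lambda_3=c_1/C_3$. Since $\gamma^2\le\gamma$, there is $C_4$ such that
\[
\lambda_2C_2\gamma\sqrt{VS}\le\lambda_3V/4+C_4\gamma S .
\]
Take $\lambda_4=C_4/c_4$. Adding \eqref{l1}, \eqref{l2}, \eqref{l3} and \eqref{l4} with these weights gives
\[
\sum_kG_kr_k\le-\tfrac14\lambda_3\theta V+C\mathcal E .
\]
Now fix $K$ and $m_0\ge4$ so large that the right side is at most $-\lambda_3\theta V/8$ for $m\ge m_0$. The definitions give $|F(y)|^2\le C\theta V$, so $G_k^2\le C\theta V$ by \eqref{lip}. Finally, $K^{-4}\Psi\le\theta V\le\Psi$. \hfill$\Box$

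\subsection*{A.3\quad Proof of Theorem \ref{thm:main}}

We need two lemmas. The first removes the need for exact replicates. Fix $m=m_0$ and let $X_0$ be the regressor matrix of the replicated block $W$.

\begin{lemma}\label{lem:pert}
Let $p\ge3$. For every matrix $X_W$ close enough to $X_0$ there are Borel functions $G_k$ on $\R^W$, with $G_k$ not depending on $y_k$, such that
\begin{equation}\label{loo2}
\sum_kG_kr_k\le-c\,\frac{|r|^4}{|y|^2},\qquad|G_k|\le C\,\frac{|r|^2}{|y|}.
\end{equation}
Here $r$ is the least squares residual of $y$ on $X_W$.
\end{lemma}

\begin{proof}
For $X_0$ this is Lemma \ref{lem:loo}, because $|r|^2=S+|R|^2/m$ and $|y|^2=S+|Z|^2/m$. Call those functions $G_k^0$. A perturbation of $X_0$ creates an error that is cubic in $r$, and this must be cancelled exactly.

\emph{Step 1.} We claim that, for $X_W=X_0$, every cubic form in $r$ can be written as $\sum_kb_kr_k$, where $b_k$ is a quadratic form in $r$ that does not depend on $y_k$.

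Let $\Omega$ be the residual projection and $n_k=\Omega\mathbf e_k$, so that $r_k=n_k\T r$. The allowed $b_k$ are spanned by the forms $(v\T r)^2$, with $v$ in the residual space and $v\perp n_k$. By duality it suffices to show that a symmetric trilinear form $\tau$ on the residual space is zero if $\tau(n_k,v,v)=0$ for all such $k$ and $v$.

Put $f(y)=\tau(r,r,r)$, and in this step let $\partial_k=\partial/\partial y_k$. The hypothesis says that $\partial_kf$ vanishes where $r_k=0$. So $\partial_kf=r_kL_k$ for a linear form $L_k$. Equality of mixed derivatives gives
\begin{equation}\label{mixed}
\Omega_{kl}(L_k-L_l)=(\partial_kL_l)\,r_l-(\partial_lL_k)\,r_k .
\end{equation}
Any family of the forms $r_k$ that omits a unit from each cell is linearly independent, because vectors in $\col(X_0)$ are constant on cells.

For distinct $k,l\in W_j$ we have $\Omega_{kl}=-h_j$, where $h_j=\Pi_{jj}/m>0$. Summing \eqref{mixed} around a triple in $W_j$ shows that $c_k=\partial_lL_k/h_j$ does not depend on $l\in W_j\setminus\{k\}$. Then \eqref{mixed} says that $L_k=\Lambda_j+c_kr_k$, with a form $\Lambda_j$ common to the cell. Differentiating gives $\partial_l\Lambda_j=2h_jc_k$ for distinct $k,l\in W_j$. Hence $c_k$ is constant on $W_j$.

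Since $f$ is invariant under translation by $\col(X_0)$, we have $\sum_i\xi_i\sum_{W_i}r_kL_k=0$. Evaluate this at a nonzero $y$ supported on $W_j$ with sum zero. The result is $c_k=0$ on $W_j$. So $L_k=\Lambda_j$, and $\partial_l\Lambda_j=0$ for $l\in W_j$.

For $k\in W_j$ and $l\in W_i$ with $i\ne j$, the left side of \eqref{mixed} now depends only on $i$ and $j$. Comparing two disjoint such pairs gives $\partial_l\Lambda_j=0$. Thus all the $\Lambda_j$ vanish, and $f=0$. This proves the claim.

The linear map $(b_k)\mapsto\sum b_kr_k$ varies continuously with $X_W$, and so do its domain and target, whose dimensions are constant near $X_0$. It is therefore onto for $X_W$ near $X_0$, with a uniformly bounded right inverse.

\emph{Step 2.} The $G_k^0$ are continuous and positively homogeneous of degree one. At $y=X_0\beta+z$ we have $Z=m\Xi\beta+O(|z|)$, while $S_i$, $T_i$ and $R$ depend only on $z$. For $|z|\le c_0|\beta|$ with $c_0$ small, Definition \ref{def:G} therefore gives
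\[
G_k^0(X_0\beta+z)=\sum_{i=1}^p\frac{\beta_i}{|\beta|^2}\,q_{ik}(z_{-k})+\mathcal R_k(\beta,z_{-k}).
\]
Here the $q_{ik}$ are quadratic forms, which come from $F^{(1)}$. The remainder satisfies $\mathcal R_k(\beta,0)=0$ and
\[
|\mathcal R_k(\beta,z)-\mathcal R_k(\beta,z')|\le C(|z|+|z'|)^2|z-z'|/|\beta|^2 .
\]
Apply \eqref{loo2} at $X_0\beta+tz$ with $z\perp\col(X_0)$, and let $t\to0$ from both sides. The coefficient of $t^3$ must vanish. Hence $\sum_kq_{ik}(z_{-k})z_k=0$ for all such $z$ and all $i$.

Let $\epsilon=\|X_W-X_0\|$. Choose linear maps $\Theta_k=I+O(\epsilon)$ on $\R^{W\setminus\{k\}}$ that take $X_W$ to $X_0$, both with row $k$ deleted. Put $G_k'=G_k^0(\Theta_ky_{-k})$. Write $y=X_W\beta+r$, and let $r^0$ be the projection of $r$ on $\col(X_0)^\perp$. Then $|r^0-r|=O(\epsilon|r|)$, so the cubic forms $\sum_kq_{ik}(\Theta_kr_{-k})r_k$ are $O(\epsilon|r|^3)$.

By Step 1 these forms equal $\sum_kb_{ik}r_k$, where $b_{ik}$ does not depend on $y_k$ and $|b_{ik}|\le C\epsilon\,\mathrm{RSS}_{-k}$. Here $\mathrm{RSS}_{-k}\le|r|^2$ is the residual sum of squares without unit $k$. The corresponding coefficient is $\hat\beta_{-k}=\beta+O(|r|)$. Define
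\[
G_k=G_k'-\sum_i\frac{(\hat\beta_{-k})_i\;b_{ik}}{|\hat\beta_{-k}|^2+\mathrm{RSS}_{-k}} .
\]
On a fixed small cone $|r|\le c_0'|\beta|$ the cubic terms cancel, and
\[
\sum_kG_kr_k=\sum_kG_k^0(X_0\beta+r^0)\,r_k^0+O(\epsilon|r|^4/|\beta|^2),\qquad G_k=O(|r|^2/|\beta|).
\]
This gives \eqref{loo2} on the cone for small $\epsilon$. Outside the cone, normalize to $|y|=1$. Then $|r|$ is bounded below, and $G_k\to G_k^0$ uniformly as $\epsilon\to0$. So \eqref{loo2} holds there too.
\end{proof}

The second lemma connects prediction residuals with sampling errors.

\begin{lemma}\label{lem:span}
Assume Conditions \ref{c1}--\ref{c2} and $p\ge2$, and fix $j_0$. The following holds for all large $n$. If $J$ is regular, $|J|\le j_0$ and $k\notin J$, then the linear form $u_k^J$ is a linear combination of the forms $e_s$, over samples $s\supset J$ of size $n$.
\end{lemma}

\begin{proof}
Put $\varpi_k=N\pi_k/n$ and $\delta_k=1/(\varpi_k\sqrt{a_k})$. In the rescaled variables,
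\[
L_s:=\frac nN\,\tR=\sum_s\delta_ky_k+\Big(\tau-\sum_s\delta_kx_k\Big)\T\hat\beta_s,\qquad\tau=\sum_U\pi_k\delta_kx_k .
\]
Let $\omega=(x,\delta,\varpi)$ and $\omega'$ be independent draws from the limiting distribution. Put $A=E(\varpi xx\T)$, which is positive definite, and
\[
\Phi(\omega,\omega')=(\delta/\delta'+\delta'/\delta)\,x\T A^{-1}x' .
\]
Since $p\ge2$, there is $v\ne0$ such that $z=\varpi\delta\,v\T x$ has mean zero. Then $E(zx/\delta)=Av$, so
\[
E\{zz'\Phi(\omega,\omega')\}=2E\{\varpi\delta^2(v\T x)^2\}>0 .
\]
Thus $\Phi$ is not the sum of a function of $\omega$ and a function of $\omega'$ on the support. We can therefore fix support points $\omega,\omega'$ with
\begin{equation}\label{nonadd}
\Phi(\omega,\omega)+\Phi(\omega',\omega')-2\Phi(\omega,\omega')\ne0 .
\end{equation}
For large $n$ there are distinct units outside $J$, labelled $1,2,3,4$, with $1,2$ as close as we wish to $\omega$ and $3,4$ as close as we wish to $\omega'$.

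Suppose that $e_s(y)=0$ for all $s\supset J$ of size $n$. We must show that $u_k^J(y)=0$. Fix $l\notin J$. There is a set $s_0\supset J$ of size $n-2$ that avoids $1,2,3,4,l$ and satisfies
\[
A_{s_0}=\sum_U\pi_ix_ix_i\T+O(1),\qquad\sum_{s_0}\delta_ix_i=\tau+O(1).
\]
To find it, use the rounding argument of Deville and Till\'e (2004). Consider the vectors in $[0,1]^N$ that give the same weighted totals of $(1,\delta_ix_i,x_ix_i\T)$ as $(\pi_i)$ does. A vertex of this polytope has at most $1+p+p^2$ fractional coordinates. Round it, and then change a bounded number of units. This is possible because $|J|\le n-2\le N-5$.

For $i,j\notin s_0$, put $u_i=u_i^{s_0}$, $u^*=\max_{i\notin s_0}|u_i|$, $h_{ij}=x_i\T A_{s_0}^{-1}x_j=O(1/n)$ and
\[
w_i=\delta_i+\Big(\tau-\sum_{s_0}\delta_jx_j\Big)\T A_{s_0}^{-1}x_i=\delta_i+O(1/n).
\]
For a pair $D=\{i,j\}$, the least squares updating formula gives
\begin{align*}
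L_{s_0\cup D}-L_{s_0}&=w_D\T(I+h_{DD})^{-1}u_D\\
&=w_iu_i(1-h_{ii})+w_ju_j(1-h_{jj})-h_{ij}(w_iu_j+w_ju_i)+O(u^*/n^2).
\end{align*}
By assumption this has the same value, say $2\lambda$, for every pair. Comparing the three pairs in a triple gives $\delta_iu_i=\lambda+O(u^*/n)$ for all $i\notin s_0$.

Now add the identities for $\{1,2\}$ and $\{3,4\}$, and subtract those for $\{1,4\}$ and $\{2,3\}$. The terms involving a single unit cancel. With $\Phi_{ij}=nh_{ij}(\delta_i/\delta_j+\delta_j/\delta_i)$, we are left with
\[
\lambda(\Phi_{12}+\Phi_{34}-\Phi_{14}-\Phi_{23})=O(u^*/n).
\]
By \eqref{nonadd} the bracket is bounded away from zero. Hence $\lambda=O(u^*/n)$, and then $u^*=O(u^*/n)$. The constants are uniform in $J$ and $l$, so $u^*=0$ for large $n$.

By \eqref{normal} applied to $s_0$, we have $u_l^U=0$. Since $l\notin J$ was arbitrary, \eqref{normal} applied to $J$ gives $u_k^J=0$.
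\end{proof}

We now prove the theorem. Choose irreducible $\xi_1,\dots,\xi_H$ in the limiting support of the rescaled regressors. For large $n$ the population contains a block $W$ of $Hm_0$ units to which Lemma \ref{lem:pert} applies, and Lemma \ref{lem:span} applies with $j_0=|W|$. Fix such a population. From here on constants may depend on its design and regressors, but not on $y$.

Let $r$ be the residual vector on $W$ and put $\Gamma_W=|r|^4/|y_W|^2$. Each $r_k$ is a constant multiple of $u_k^{W\setminus\{k\}}$.

To obtain strict improvement when $r=0$, we add one term for each $l\notin W$. Choose a regular set $D\subset W$ of $p$ units such that $W\setminus D$ is regular. Put
\[
J_l=D\cup\{l\},\qquad\zeta_l=u_l^D,\qquad G_l=\zeta_l^3/|y_{J_l}|^2,\qquad\Gamma_l=\zeta_l^4/|y_{J_l}|^2 .
\]
Then $G_l^2\le C\Gamma_l$. Since $x_l\ne0$, some $k(l)\in W\setminus D$ has $b_l=x_{k(l)}\T A_{J_l}^{-1}x_l\ne0$. The updating formula gives $u_{k(l)}^{J_l}=u_{k(l)}^D-b_l\zeta_l$, and $|u_{k(l)}^D|\le C|r|$. Therefore
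\[
b_l^{-1}G_l\,u_{k(l)}^{J_l}\le-\Gamma_l+C\,\frac{|\zeta_l|^3|r|}{|y_{J_l}|^2}\le-\tfrac12\Gamma_l+C'\Gamma_W .
\]
The last inequality is clear when $|\zeta_l|\ge2C|r|$. Otherwise it follows from $|y_W|\le C(|y_D|+|r|)$ and
\[
\zeta_l^2/|y_{J_l}|^2\le C\min\{1,|r|^2/|y_D|^2\}\le C|r|^2/|y_W|^2 .
\]

Put $\Gamma=\Gamma_W+\sum_{l\notin W}\Gamma_l$. It vanishes exactly on $\col(X)$. For a small $\varepsilon_0>0$,
\[
\sum_{k\in W}G_kr_k+\varepsilon_0\sum_{l\notin W}b_l^{-1}G_l\,u_{k(l)}^{J_l}\le-c\Gamma .
\]
The left side is a finite sum $\sum_\nu\tilde G_\nu\,u_{k_\nu}^{J_\nu}$, where $J_\nu$ is regular, $k_\nu\notin J_\nu$, $\tilde G_\nu$ depends only on $y_{J_\nu}$, and $\tilde G_\nu^2\le C\Gamma$. By Lemma \ref{lem:span}, $u_{k_\nu}^{J_\nu}=\sum_sc_{\nu s}e_s$, where $c_{\nu s}=0$ unless $s\supset J_\nu$ and $|s|=n$. Define
\[
g_s=\frac1{P(s)}\sum_\nu c_{\nu s}\tilde G_\nu\quad\text{if }|s|=n,\qquad g_s=0\quad\text{otherwise}.
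\]
This depends only on $y_s$. It satisfies $E(ge_s)\le-c\Gamma$ and $E(g^2)\le C\Gamma$. By \eqref{expand}, the estimator $\tI=\tR+(c/C)g$ has $\MSE(\tI)\le\MSE(\tR)-c^2\Gamma/C$. It equals $\tR$ when $\Gamma=0$. \hfill$\Box$

\subsection*{A.4\quad Proof of Theorem \ref{thm:size}}

Constants depend only on $\Xi$ and $B$. Let $m=\lfloor n/(2B)\rfloor$ and $w_i=N_i/N$, and let $\nu$ be the vector of sample cell proportions. Call $\nu$ \emph{good} if $\max_i|\nu_i-w_i|\le n^{-1/2}$. For large $n$, a good sample has more than $m$ units in every cell, and on it $\tR=t_x\T\hat\beta_s$.

Fix $j$. From a good sample, draw uniformly a subset $J=J_j$ with $m_j=m-1$ units in cell $j$ and $m_i=m$ units in each other cell. Given any good $\nu$, the set $J$ is uniform among the subsets of $U$ with these counts. Let $\bar u_i$ be the mean of $u_k^J$ over $U_i\setminus J$.

\emph{Step 1: The conditional mean of the error.}
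The error $e_s$ is unchanged if we subtract $X\hat\beta_J$ from $y$. It is again unchanged if we then set the values on $J$ to zero, since these values are orthogonal to the regressors on $J$ and sum to zero. Put $A(\nu)=\sum_i\nu_i\xi_i\xi_i\T$, $b_i=m_i/n$ and $f=n/N$. Using $t_x=NA(w)\alpha$, we get $E(e_s\mid J,\nu)=N\phi(\nu;\bar u)$, where
\[
\phi(\nu;u)=\alpha\T A(w)A(\nu)^{-1}\sum_i(\nu_i-b_i)\xi_iu_i-\sum_i(w_i-fb_i)u_i .
\]
We claim that for large $n$ and every fixed $u\in\R^H$,
\begin{equation}\label{lower}
E\{\phi(\nu;u)^2\,1_{\rm good}\}\ge c|u|^2/n .
\end{equation}

At $\nu=w$, with $\beta=A(w)^{-1}\sum_i(w_i-b_i)\xi_iu_i$,
\[
\phi=-(1-f)\sum_ib_iu_i,\qquad\partial\phi/\partial\nu_i=u_i-\xi_i\T\beta .
\]
Suppose that this value is zero and that all the partial derivatives equal one number $\lambda$. Then $u_i=\xi_i\T v$ with $v=\beta+\lambda\alpha$, and the definition of $\beta$ gives $A(b)v=\lambda A(w)\alpha$. Multiplying by $\alpha\T$ gives $\lambda=\sum_ib_iu_i=0$. Hence $v=0$ and $u=0$.

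The parameters lie in the compact set defined by $w_i\ge1/B$, $\sum w_i=1$, $1/(4B)\le b_i\le1/(2B)$ and $0\le f\le1/2$. So
\[
\phi(w;u)^2+|\nabla_0\phi(w;u)|^2\ge c|u|^2,
\]
where $\nabla_0$ is the gradient within the hyperplane $\sum\nu_i=1$.

Along any sequence with $n\to\infty$ on which $(w,f)$ converges, $z=\sqrt n(\nu-w)$ is asymptotically centred normal with covariance $(1-f)\{\mathrm{diag}(w)-ww\T\}$ (H\'ajek, 1960). This law is nondegenerate on $\sum z_i=0$. A subsequence argument therefore gives, for all large $n$,
\[
E\{(a+v\T z)^2\,1_{\rm good}\}\ge c(a^2+|v|^2)\qquad\text{for all }a\in\R\text{ and all }v\text{ with }\textstyle\sum v_i=0 .
\]
On good samples, $\phi$ differs from its first-order Taylor polynomial at $w$ by $O(|u|/n)$. This proves \eqref{lower}.

\emph{Step 2: The estimator.}
Let $h_j=\Pi_{jj}/m$. By \eqref{lower} and the Riesz representation theorem, there is a function $c_j(\nu)$, zero unless $\nu$ is good, such that
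\[
E\{c_j(\nu)\,N\phi(\nu;u)\}=m(1-h_j)u_j\quad\text{for all }u,\qquad E\,c_j(\nu)^2\le Cn^3/N^2 .
\]
Let $G^{(j)}$ be the correction $G_k$ of Definition \ref{def:G} for the block $J_j\cup\{k\}$, where $k\in U_j\setminus J_j$. It depends only on $y_{J_j}$. Put $g=\sum_jc_j(\nu)G^{(j)}$, with $g=0$ on samples that are not good.

Let $W$ be a stratified random sample from $U$ with $m$ units in each cell. On $W$ we have $r_k=(1-h_j)u_k^{W\setminus\{k\}}$ for $k\in W_j$. Adding to $J_j$ a uniform unit of $U_j\setminus J_j$ produces a set distributed as $W$. Lemma \ref{lem:loo} therefore gives
\[
E(ge_s)=E\sum_{k\in W}G_kr_k\le-c\,E\Psi(y_W),\qquad E(g^2)\le C\,\frac{n^3}{N^2}\,E\Psi(y_W).
\]
Take $\tI=\tR+\varepsilon E(g\mid s)$ with $\varepsilon=cN^2/(Cn^3)$. The conditional expectation averages over the choice of the sets $J_j\subset s$, so it is a statistic. By \eqref{expand} and Jensen's inequality, the MSE falls by at least $c'N^2n^{-3}E\Psi(y_W)$.

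Finally, on $W$,
\[
ES=(m-1)\sigma^2,\qquad E|R|^2\ge m^2\rho^2,\qquad E|Z|^2\le m^2|\mu|^2+m\sigma^2 .
\]
The Cauchy--Schwarz inequality gives
\[
E\Psi\ge\frac{(EV)^2}{E(|Z|^2+S)}\ge c\,n^2\,\frac{(\rho^2+\sigma^2/n)^2}{|\mu|^2+\sigma^2/n},
\]
which completes the proof. \hfill$\Box$

\end{document}
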